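\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Lip}{\mathrm{Lip}_1}
\newcommand{\card}{\operatorname{card}}
\newcommand{\dT}{d_\Theta}
\newcommand{\dX}{d_{\mathcal X}}
\newcommand{\oT}{\overline\Theta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Kolmogorov-Chentsov type theorem for Lipschitz observables with applications to tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

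\begin{abstract}
For a process $X$ with values in a metric space, the Kolmogorov-Chentsov theorem requires a moment bound on the distance between two states. We ask what remains true if the bound is known only for the real processes $f(X)$ with $f$ Lipschitz. Suppose that the parameter space has covering numbers $O(\eta^{-t})$, that the bound has exponents $p\ge1$ and $q>t$, and that the state space is complete and separable. Then a continuous modification still exists, and the associated tightness criterion still holds. The H\"older exponent $(q-t)/p$, however, can be lost entirely. We obtain a substitute in terms of the quantization rate of the one-dimensional marginals. On compact Ahlfors regular parameter spaces it is optimal for infinite-dimensional $L^r$-spaces, $1\le r\le2$, when $q\le p$, and for Banach spaces without finite cotype when the parameter space is ultrametric. For every infinite compact state space we identify the best exponent valid for all admissible parameter spaces.

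\smallskip
\emph{Keywords}: Kolmogorov-Chentsov type theorems, weak moments, quantization, random zero sets, uniform tightness, reversible Markov chains.
\end{abstract}

\section{Introduction and main results}

Throughout, $(\Theta,\dT)$ denotes a metric space of diameter $\Delta\in]0,\infty[$, and $N(\Theta,\eta)$ is the least number of closed balls $B(\theta,\eta)$ needed to cover it. We assume that, for some $C,t>0$,
\begin{equation}\label{cover}
N(\Theta,\eta)\le C\eta^{-t}\quad\text{for }\eta\in]0,\Delta].
\end{equation}
We fix $p\ge1$ and $q>t$, and put
$$
\gamma:=(q-t)/p .
$$
The process $(X_\theta)_{\theta\in\Theta}$ takes its values in a complete separable metric space $(\cX,\dX)$. Kr\"atschmer and Urusov \cite[Theorem~1.1]{KU} showed that the condition
\begin{equation}\label{strong}
\EE\big[\dX(X_\theta,X_\vartheta)^p\big]\le M\dT(\theta,\vartheta)^q\quad\text{for }\theta,\vartheta\in\Theta
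\end{equation}
yields a modification which is H\"older-continuous of every order below $\gamma$. The geometry of $\cX$ plays no role in their result.

A process in a general metric space is often accessible only through real functions of it, to which martingale methods apply. Let $\Lip$ be the set of $1$-Lipschitz functions $\cX\to\RR$, which we call \emph{observables}. For random elements $Y,Y'$ of $\cX$ set
$$
D_p(Y,Y'):=\sup_{f\in\Lip}\|f(Y)-f(Y')\|_p .
$$
Our question is whether \eqref{strong} can be replaced by
\begin{equation}\label{weak}
D_p(X_\theta,X_\vartheta)^p\le M\dT(\theta,\vartheta)^q\quad\text{for }\theta,\vartheta\in\Theta .
\end{equation}
Since $\dX(x,y)=\sup_{f\in\Lip}|f(x)-f(y)|$, this amounts to taking a supremum out of the expectation. The difference can be large. Two independent uniform points of the unit sphere in $\RR^n$ are at distance about $\sqrt2$, whereas $D_p$ is of order $n^{-1/2}$. Nevertheless, continuity survives.

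\begin{theorem}\label{cont}
Under \eqref{cover} and \eqref{weak}, the process has a modification all of whose paths are uniformly continuous.
\end{theorem}

\begin{remark}
(i) It suffices that each process $f(X)$, $f\in\Lip$, satisfies the real version of \eqref{strong} with its own constant $M_f$. Indeed, $f\mapsto\sup_{\theta\ne\vartheta}\|f(X_\theta)-f(X_\vartheta)\|_p/\dT(\theta,\vartheta)^{q/p}$ is then a finite seminorm on the Banach space of Lipschitz functions vanishing at a base point. It is lower semicontinuous by Fatou's lemma, hence bounded by Baire's theorem.

(ii) Linear observables do not suffice. Take $\Theta=[0,1]$, $\cX=\ell^2$, tent functions $h_k$ of height one with disjoint supports, and $\xi_k$ uniform on the first $n_k$ unit vectors. If $n_k$ grows fast enough, $X_\theta=\sum_kh_k(\theta)\xi_k$ satisfies the condition with $p=q=2$ for all linear forms of norm one. But $\|X_\theta\|$ is deterministic and discontinuous.
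\end{remark}

For H\"older continuity the state space matters. We measure the part of it that the process uses by the quantization errors (see \cite{GL})
$$
e_{n,s}(Y):=\inf\big\{\|\dX(Y,F)\|_s\mid F\subseteq\cX,\ 1\le\card(F)\le n\big\}.
$$
Suppose that, for some $A,a>0$ and $s\in[p,\infty]$,
\begin{equation}\label{quant}
e_{n,s}(X_\theta)\le A(\ln n)^{-1/a}\quad\text{for }n\ge2,\ \theta\in\Theta .
\end{equation}
This concerns the one-dimensional marginals only. Logarithmic rates are typical in function spaces; Wiener measure on $L^2[0,1]$, for instance, has $a=2$ for $s=2$, see \cite{LP}. With the convention $t/\infty=0$, define
\begin{equation}\label{beta}
\beta_\kappa:=\frac{\gamma^2}{\gamma+\kappa a(\gamma+t/s)} .
\end{equation}

We say that $\kappa=1$ is \emph{admissible} for every $\cX$, and that $\kappa=1/2$ is \emph{admissible} if $\cX$ embeds quasisymmetrically into a Hilbert space. The latter means that there are an injection $\Phi$ into a Hilbert space and an increasing modulus $\chi$ with $\chi(0+)=0$ such that
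$$
\|\Phi(x)-\Phi(y)\|\le\chi\big(\dX(x,y)/\dX(x,z)\big)\,\|\Phi(x)-\Phi(z)\|\quad\text{for distinct }x,y,z.
$$
This holds for subsets of $L^r$, $1\le r\le2$, because the metric $\|x-y\|^{r/2}$ is Hilbertian \cite{Sch}.

\begin{theorem}\label{hoelder}
Assume \eqref{cover}, \eqref{weak} and \eqref{quant}, and let $\kappa$ be admissible. For every $\beta\in]0,\beta_\kappa[$, the modification from Theorem~\ref{cont} satisfies
$$
\PP\Big(\sup_{\theta\ne\vartheta}\frac{\dX(X_\theta,X_\vartheta)}{\dT(\theta,\vartheta)^\beta}>u\Big)\le L'u^{-p}\quad\text{for }u>0 .
$$
The constant $L'$ depends only on $\Delta,C,t,M,p,q,A,a,s,\beta$ and, if $\kappa=1/2$, on $\chi$.
\end{theorem}

If $\ln N(\cX,\eps)=O(\eps^{-a})$, then \eqref{quant} holds with $s=\infty$. The exponent becomes $\gamma/(1+a)$ in general and $\gamma/(1+a/2)$ for subsets of $L^r$, $1\le r\le2$.

These losses do occur. Call $\Theta$ \emph{$t$-regular} if it is compact and carries a Borel probability measure $\mu$ such that, for some $c\ge1$,
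\begin{equation}\label{reg}
c^{-1}\rho^t\le\mu(B(\theta,\rho))\le c\rho^t\quad\text{for }\theta\in\Theta,\ \rho\in]0,\Delta].
\end{equation}
This implies \eqref{cover}. Cubes and compact connected Riemannian manifolds of dimension $t$ are examples. For every $t>0$ an ultrametric example is $\{0,1\}^\NN$ with the distance $2^{-j/t}$, where $j$ is the length of the common prefix.

\begin{theorem}\label{sharp}
Let $\Theta$ be $t$-regular, and suppose that $q\le p$ or that $\dT$ is an ultrametric. Let $\cX$ be any separable infinite-dimensional Banach space, and let $a>0$, $s\in[p,\infty]$.
\begin{itemize}
\item[(i)] For every nondecreasing $\psi\colon]0,\infty[\to]0,\infty[$ with $\psi(0+)=0$ there is a process satisfying \eqref{weak} such that, for each modification, $\sup_{\theta\ne\vartheta}\|X_\theta-X_\vartheta\|/\psi(\dT(\theta,\vartheta))=\infty$ a.s.
\item[(ii)] There is a process satisfying \eqref{weak} and \eqref{quant} such that, for each modification, almost no path is H\"older-continuous of any order above $\beta_{1/2}$.
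\item[(iii)] If $\dT$ is an ultrametric and $\cX$ has no finite cotype (e.g., $\cX=c_0$ or $C[0,1]$), then (ii) holds with $\beta_1$ in place of $\beta_{1/2}$.
\end{itemize}
\end{theorem}

On a cube the restriction $q\le p$ excludes only the case in which \eqref{weak} forces all increments to vanish. By (i), Theorem~\ref{cont} covers processes which satisfy \eqref{strong} for no choice of $p$ and $q>t$. We do not know whether (iii) remains true for $\Theta=[0,1]$.

Let us compare these results with earlier work. The chaining theorems in \cite{Tal}, \cite{Bed}, \cite{KU} and \cite{CvW} treat general parameter spaces. They concern real processes, or start from a bound on the norm or distance of the increments. Reductions to real test functions are classical for tightness. Linear forms suffice in duals of nuclear Fr\'echet spaces \cite{Mit}. In general spaces, the criteria of \cite[Theorem~3.9.1]{EK} and \cite{Jak} assume compact containment of the paths; see \cite{Kou} for the relations between containment and moduli of continuity. Here containment follows from \eqref{weak} by a short argument, whose quantitative form produces the term $t/s$ in \eqref{beta}. Trading time regularity in a weak norm against bounds in a strong one is familiar from stochastic partial differential equations \cite{FG}. Theorem~\ref{hoelder} makes such a trade without any linear structure.

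The quantity $D_p$ appears in the definition of Lipschitz $p$-summing maps by Farmer and Johnson \cite{FJ}, who relate it to Bourgain's embedding theorem \cite{Bou}. It is also close to Gromov's observable diameter \cite{Gro}. The geometric facts we use for a single pair of states are known: random Lipschitz functions separate distant points, and spheres and expanders are the extremal examples (see \cite{CNR}). Our contribution is the regularity theory for processes under \eqref{weak}, with the exponents \eqref{beta} and processes attaining them. We are not aware of an earlier treatment of this question.

Theorems~\ref{cont} and~\ref{hoelder} come from one inequality. Fix $\alpha\in]0,\gamma[$ and a nonvoid, at most countable set $\oT\subseteq\Theta$. Under \eqref{cover} and \eqref{weak}, the real-valued case of \cite[Corollary~1.1]{KU} gives
\begin{equation}\label{scalar}
\sup_{f\in\Lip}\EE\Big[\sup_{\theta,\vartheta\in\oT,\ \dT(\theta,\vartheta)\le\delta}|f(X_\theta)-f(X_\vartheta)|^p\Big]\le L\delta^{\alpha p}\quad\text{for }\delta>0,
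\end{equation}
where $L$ depends only on $\Delta,C,t,M,p,q,\alpha$. Write
$$
w(\delta):=\sup\{\dX(X_\theta,X_\vartheta)\mid\theta,\vartheta\in\oT,\ \dT(\theta,\vartheta)\le\delta\}.
$$
An \emph{$\eta$-net} is a finite set whose closed $\eta$-neighbourhood is the whole space.

\begin{lemma}\label{key}
Assume \eqref{cover} and \eqref{weak}, and let $\kappa$ be admissible. Let $\Theta_0$ be an $\eta$-net of $\Theta$, let $n\ge2$, and let $F\subseteq\cX$ satisfy $1\le\card(F)\le n$. Then, for all $r,\delta>0$,
$$
\PP\big(w(\delta)>Kr\big)\le\PP\Big(\max_{\theta\in\Theta_0}\dX(X_\theta,F)>\frac r2\Big)+L\Big(\frac{2\eta^\alpha}{r}\Big)^p+L\Big(\frac{K(\ln n)^\kappa\delta^\alpha}{r}\Big)^p .
$$
Here $K=10$ if $\kappa=1$, and $K$ depends only on $\chi$ if $\kappa=1/2$.
\end{lemma}

Section~\ref{sec:compact} determines the best exponent for an individual compact state space. Section~\ref{sec:obs} contains the geometric estimate behind Lemma~\ref{key}. Section~\ref{sec:tight} gives applications to tightness. The remaining proofs are collected in Section~\ref{sec:proofs}.

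\section{The exact exponent for a compact state space}\label{sec:compact}

Let $\cX$ be compact and infinite. For $r>0$ not exceeding its diameter, put
$$
\omega_p(r):=\inf\{D_p(Y,Y')\mid\dX(Y,Y')\ge r\text{ a.s.}\},\qquad
\lambda_p(\cX):=\limsup_{r\to0}\frac{\ln\omega_p(r)}{\ln r}.
$$
Proposition~\ref{detect} below, applied to an $(r/10)$-net of $\cX$, shows that
\begin{equation}\label{omega}
\omega_p(r)\ge\frac{r}{100\ln N(\cX,r/10)}>0 .
\end{equation}
Deterministic pairs show that $\lambda_p(\cX)\in[1,\infty]$.

\begin{theorem}\label{exact}
Let $\cX$ be compact and infinite.
\begin{itemize}
\item[(i)] Under \eqref{cover} and \eqref{weak}, almost all paths of the continuous modification are H\"older-continuous of every order in $]0,\gamma/\lambda_p(\cX)[$.
\item[(ii)] On every $t$-regular ultrametric space there is an $\cX$-valued process satisfying \eqref{weak} such that, for each modification, almost no path is H\"older-continuous of any order above $\gamma/\lambda_p(\cX)$.
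\end{itemize}
\end{theorem}

Thus \eqref{weak} gives the full range $]0,\gamma[$ of \cite{KU} on all parameter spaces satisfying \eqref{cover} if and only if $\lambda_p(\cX)=1$. By \eqref{omega}, this is the case whenever $\ln\ln N(\cX,\eps)=o(\ln(1/\eps))$, and in particular when $\cX$ has finite upper box dimension.

\section{Separating states by observables}\label{sec:obs}

We need observables which separate all distant points in the $r$-neighbourhood of a finite set $F$. Separating the points of $F$ would not be enough, because the separation obtained is much smaller than $r$.

\begin{proposition}\label{detect}
Let $\kappa$ be admissible. There is a constant $K$ as described in Lemma~\ref{key} with the following property. For $n\ge2$, $F\subseteq\cX$ with $1\le\card(F)\le n$, and $r>0$, let
$$
\mathcal A:=\{(x,y)\in\cX^2\mid\dX(x,F)\le r,\ \dX(y,F)\le r,\ \dX(x,y)\ge Kr\}.
$$
Then all random elements $Y,Y'$ of $\cX$ satisfy
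$$
\PP\big((Y,Y')\in\mathcal A\big)\le\Big(\frac{K(\ln n)^\kappa D_p(Y,Y')}{r}\Big)^p .
$$
\end{proposition}

\begin{proof}
Put $b:=r/(K(\ln n)^\kappa)$. It is enough to find, for every finite $\Pi\subseteq\mathcal A$, a jointly measurable random function $f$ in $\Lip$ with
\begin{equation}\label{sep}
\EE|f(x)-f(y)|\ge b\quad\text{for }(x,y)\in\Pi .
\end{equation}
Indeed, let $\mathcal K\subseteq\mathcal A$ be compact, let $\zeta\in]0,b[$, and let $\Pi$ be a $\zeta$-net of $\mathcal K$ for the sum metric. By Jensen's inequality, $\EE|f(x)-f(y)|^p\ge(b-\zeta)^p$ on $\mathcal K$. Taking $f$ independent of $(Y,Y')$, we get from Fubini's theorem
$$
(b-\zeta)^p\,\PP\big((Y,Y')\in\mathcal K\big)\le D_p(Y,Y')^p .
$$
Now let $\zeta\to0$ and use inner regularity of the law of $(Y,Y')$.

\medskip\noindent
\emph{General spaces.} We use exponential clocks, in the spirit of \cite{MPX}; one could also quote \cite[Theorem~4]{CNR}. Let $K=10$ and $h:=r/\ln n$. With independent standard exponential variables $E_z$, $z\in F$, set
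$$
g_z(x):=\dX(x,z)+h\ln E_z,\qquad f:=\min_{z\in F}g_z\in\Lip .
$$
Fix $(x,y)\in\mathcal A$. The sets $F_x:=\{z\in F\mid\dX(x,z)<5r\}$ and $F_y$ are nonvoid and disjoint. The variables $e^{g_z(x)/h}$ are independent exponentials with rates $e^{-\dX(x,z)/h}$. Hence the minimum defining $f(x)$ is attained outside $F_x$ with probability at most
$$
ne^{-5r/h}/e^{-r/h}=n^{-3}\le1/8,
$$
and likewise for $y$. Moreover, $h^{-1}\big(\min_{z\in F_x}g_z(x)-\min_{z\in F_y}g_z(y)\big)$ is a constant plus the difference of the logarithms of two independent standard exponentials. This difference has the logistic density, which is bounded by $1/4$. Therefore
$$
\PP\big(|f(x)-f(y)|>h\big)\ge1-\tfrac12-\tfrac28=\tfrac14,
$$
and \eqref{sep} follows with $\kappa=1$.

\medskip\noindent
\emph{Subsets of Hilbert space.} This special case has a classical proof. The Johnson-Lindenstrauss lemma gives a $1$-Lipschitz map $\Psi\colon F\to\RR^m$, with $m=O(\ln n)$, which contracts distances by a factor of at most $2$. Extend it to a $1$-Lipschitz map on $\cX$ by Kirszbraun's theorem. If $K\ge10$, then $|\Psi(x)-\Psi(y)|\ge4r-2r$ on $\mathcal A$. For a vector $\epsilon$ of independent signs, $f:=m^{-1/2}\langle\epsilon,\Psi\rangle$ lies in $\Lip$. Khintchine's inequality gives \eqref{sep} with $\kappa=1/2$ and a universal $K$.

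\medskip\noindent
\emph{Spaces with a quasisymmetric embedding.} We use the following theorem of Chang, Naor and Ren \cite[Theorem~1]{CNR}, which refines the Arora-Rao-Vazirani method. There are universal constants $\Lambda>1$, $c_0>0$ and a number $\varsigma=\varsigma(\chi)>0$ with this property. Let $(S,d)$ be a finite metric space with a quasisymmetric embedding of modulus $\chi$ into Hilbert space, let $\nu$ be a finite measure of full support on $S$, and let $\tau>0$. Then there is a random nonvoid set $Z\subseteq S$ such that, whenever $d(x,y)\ge\tau$,
$$
\PP\bigg(x\in Z,\ d(y,Z)\ge\varsigma\tau\Big(1+\ln\frac{\nu(B(y,\Lambda\varsigma\tau))}{\nu(B(y,\varsigma\tau))}\Big)^{-1/2}\bigg)\ge c_0 .
$$
Let $S$ consist of $F$ and the coordinates of the pairs in $\Pi$. Give mass $1$ to each point of $F$ and mass $1/\card(S)$ to every other point, and take $\tau=r/\varsigma$. Then $\nu(S)\le n+1$, and $\nu(B(y,r))\ge1$ for $(x,y)\in\Pi$. If $K\ge1/\varsigma$, the function $f:=\dX(\cdot,Z)$ thus satisfies
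$$
\EE|f(x)-f(y)|\ge c_0r\big(1+\ln(n+1)\big)^{-1/2}\quad\text{on }\Pi .
$$
This gives \eqref{sep} with $\kappa=1/2$ once $K$ is large enough.
\end{proof}

\section{Tightness under the weak increment condition}\label{sec:tight}

For separable state spaces, the criterion of \cite[Proposition~4.1]{KU} holds with \eqref{weak} in place of \eqref{strong}.

\begin{proposition}\label{tight}
Let $\Theta$ be compact and satisfy \eqref{cover}. Let $X^m$, $m\in\NN$, be continuous $\cX$-valued processes satisfying \eqref{weak} with the same $M,p,q$. If $(X^m_\theta)_{m\in\NN}$ is uniformly tight for each $\theta$ in a dense set $\Theta'$, then $(X^m)_{m\in\NN}$ is uniformly tight in $\mathcal C(\Theta,\cX)$.
\end{proposition}

\begin{proof}
Let $\oT$ be countable and dense, and let $w_m$ be the corresponding modulus of $X^m$. Fix $r,\eps>0$ and apply Lemma~\ref{key} with $\kappa=1$. First choose $\eta$ so that the second term is at most $\eps$, and an $\eta$-net $\Theta_0\subseteq\Theta'$. By tightness at the finitely many points of $\Theta_0$, some finite $F$ makes the first term at most $\eps$ for all $m$. Finally choose $\delta$ so that the third term is at most $\eps$. Hence
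\begin{equation}\label{equi}
\lim_{\delta\to0}\sup_m\PP\big(w_m(\delta)>10r\big)=0\quad\text{for every }r>0 .
\end{equation}
By continuity, the modulus of $X^m$ on all of $\Theta$ at $\delta/2$ is at most $w_m(\delta)$. Equicontinuity in probability and tightness on a dense set imply uniform tightness \cite[Theorem~A.1]{KU}.
\end{proof}

Reversible Markov chains are a natural source of \eqref{weak}. A diffusive bound on their distances is a geometric property of $\cX$, namely Markov type~2 in the case of second moments, and it fails for instance in $\ell^1$ (see \cite{NPSS}). For observables such a bound always holds. So tightness requires nothing of the geometry.

\begin{corollary}
For $m\in\NN$ let $(Z^m_j)_{j\ge0}$ be a stationary reversible Markov chain in the complete separable space $\cX$. Assume that $(Z_0^m)_{m\in\NN}$ is uniformly tight and that, for some $p>2$,
$$
\sup_m\sqrt m\,D_p(Z^m_0,Z^m_1)<\infty .
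$$
Then the processes $(Z^m_{\lfloor mu\rfloor})_{u\in[0,1]}$ are uniformly tight in the Skorokhod space, and all limit laws are concentrated on continuous paths.
\end{corollary}

\begin{proof}
We use the forward-backward martingale decomposition of \cite{LZ} and \cite{NPSS}. Drop the index $m$, let $P$ be the transition operator, and put $\sigma:=D_p(Z_0,Z_1)$. For bounded $f\in\Lip$ set
$$
h:=f-Pf,\qquad\xi_j:=f(Z_j)-Pf(Z_{j-1}),\qquad\xi^*_j:=f(Z_{j-1})-Pf(Z_j).
$$
Then $\|h(Z_j)\|_p\le\sigma$ and $\|\xi_j\|_p,\|\xi_j^*\|_p\le2\sigma$, and
$$
2\big(f(Z_k)-f(Z_0)\big)=\sum_{j=1}^k\xi_j-\sum_{j=1}^k\xi^*_j+h(Z_k)-h(Z_0).
$$
The $\xi_j$ are martingale differences. By reversibility, so are the $\xi_j^*$ in reverse order. Burkholder's and Minkowski's inequalities give $\|f(Z_k)-f(Z_0)\|_p\le C_p\sqrt k\,\sigma$. By truncation this extends to all $f\in\Lip$.

Thus \eqref{weak} holds on $\Theta_m:=\{0,1/m,\dots,1\}$ with $q=p/2>1$ and with $M$ independent of $m$. These spaces satisfy \eqref{cover} with $\Delta=t=1$ and $C=2$. Their $\eta$-nets can be chosen with at most $2/\eta$ points, so stationarity and the preceding proof give \eqref{equi} for the moduli $w_m$ on $\Theta_m$. The modulus of the step process at $\delta$ is at most $w_m(\delta+1/m)$. Together with tightness of the marginals this implies both claims, see \cite[Corollary~3.7.4 and Theorem~3.10.2]{EK}.
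\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{key}}

Apply \eqref{scalar} to the observable $\dX(\cdot,F)$ on the set $\oT\cup\Theta_0$, at scale $\eta$. By Markov's inequality,
\begin{equation}\label{contain}
\PP\Big(\sup_{\theta\in\oT}\dX(X_\theta,F)>r\Big)\le\PP\Big(\max_{\theta\in\Theta_0}\dX(X_\theta,F)>\frac r2\Big)+L\Big(\frac{2\eta^\alpha}r\Big)^p .
\end{equation}
Enumerate the pairs in $\oT^2$ at distance at most $\delta$. Let $(\sigma,\tau)$ be the first of them with $\dX(X_\sigma,X_\tau)>Kr$, or the first pair of the list if there is none. This pair is random, but the supremum over pairs in \eqref{scalar} is inside the expectation. Therefore
\begin{equation}\label{pair}
D_p(X_\sigma,X_\tau)^p\le L\delta^{\alpha p}.
\end{equation}
If $w(\delta)>Kr$ and the event on the left of \eqref{contain} does not occur, then $(X_\sigma,X_\tau)\in\mathcal A$. Proposition~\ref{detect} and \eqref{pair} bound the probability of this by the third term in the lemma.\qed

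\subsection{Proofs of Theorems~\ref{cont} and~\ref{hoelder}}

\begin{proof}[Proof of Theorem~\ref{cont}]
Let $\oT$ be at most countable and dense, and fix $r>0$. In Lemma~\ref{key}, with $\kappa=1$, choose first $\eta$ small, then $F$ as a long initial segment of a dense sequence in $\cX$, and then $\delta$ small. This makes all three terms as small as we please. So $w(\delta)\to0$ in probability and, by monotonicity, almost surely.

On this event the path on $\oT$ extends to a uniformly continuous map $\Theta\to\cX$, as $\cX$ is complete. Off the event take a constant path. For fixed $\theta$, the same argument applied to $\oT\cup\{\theta\}$ shows that the extension equals $X_\theta$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hoelder}]
After rescaling $\dT$ we may assume $\Delta=1$. The constants $L_i$ below depend only on the quantities listed in the theorem. Let $\oT$ be dense, and choose $\alpha\in]0,\gamma[$ with
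$$
\beta':=\frac{\alpha^2}{\alpha+\kappa a(\alpha+t/s)}>\beta .
$$
For $\delta\in]0,1]$ put $\eta:=\delta^{\beta'/\alpha}$ and $H:=\eta^{-a(\alpha+t/s)}\ge1$. Then
\begin{equation}\label{balance}
\eta^{-t/s}H^{-1/a}=\eta^\alpha=H^\kappa\delta^\alpha=\delta^{\beta'} .
\end{equation}
Take an $\eta$-net $\Theta_0$ with at most $C\eta^{-t}$ points. By \eqref{quant}, for each $\theta\in\Theta_0$ there is a set $F_\theta$ with at most $\lceil e^H\rceil$ points and $\|\dX(X_\theta,F_\theta)\|_s\le2AH^{-1/a}$. Let $F$ be the union of these sets, and let $n:=\card(\Theta_0)\lceil e^H\rceil$. Then $\ln n\le L_1H$ and, since $s\ge p$,
$$
\Big\|\max_{\theta\in\Theta_0}\dX(X_\theta,F)\Big\|_p\le2A(C\eta^{-t})^{1/s}H^{-1/a}.
$$
Lemma~\ref{key}, Markov's inequality and \eqref{balance} now give
$$
\PP\big(w(\delta)>u\big)\le L_2u^{-p}\delta^{\beta'p}\quad\text{for }u>0,\ \delta\in]0,1].
$$
By continuity, the supremum in the theorem may be taken over $\oT$. If it exceeds $u$, then $w(2^{-k})>u2^{-(k+1)\beta}$ for some $k\ge0$. The probability of this is at most $L_2u^{-p}2^{\beta p}\sum_{k\ge0}2^{-k(\beta'-\beta)p}$.
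\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}\label{sub:sharp}

The examples use two scales $\delta\ll\eta$. On a random ball of radius $\eta$, the process leaves the origin for a high-dimensional set. On the concentric ball of radius $\delta$, it crosses that set in a way which observables hardly notice.

If $\dT$ is an ultrametric, let $\phi:=\mathbf 1_{[0,1]}$ and $J:=\{0,1\}$. Otherwise let $\phi(x):=\min\{1,(2-x)^+\}$ and $J:=[0,1]$. Put $\kappa=1/2$ in parts (i) and (ii), and $\kappa=1$ in part (iii). We first construct the crossing.

\begin{lemma}\label{gadget}
There are a constant $K_0$ and arbitrarily large numbers $H$ for which a random continuous map $G$ from $J$ into the unit ball of $\cX$ exists with these properties:
\begin{itemize}
\item[(a)] $\|G(0)-G(1)\|\ge1/K_0$;
\item[(b)] $D_p(G(u),G(v))\le K_0H^{-\kappa}|u-v|$ for $u,v\in J$;
\item[(c)] for every $n\in\NN$ there is a deterministic set $F\ni0$ with at most $n$ points such that $\dX(vG(u),F)\le3n^{-1/H}$ for all $u,v\in J$.
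\end{itemize}
\end{lemma}

\begin{proof}
\emph{The case $\kappa=1/2$.} Let $H\ge3$ be an integer. Dvoretzky's theorem gives a linear map $T\colon\RR^H\to\cX$ with $|x|/2\le\|Tx\|\le|x|$. Let $(\xi,\xi')$ be a uniformly distributed orthonormal pair in $\RR^H$. Set $g(u):=\xi\cos u+\xi'\sin u$ and $G:=Tg$. Then (a) is clear.

For (b) we use the rotation argument of Maurey and Pisier (see \cite{MS} for this and for Dvoretzky's theorem). The pair $(g(u),g'(u))$ has the law of $(\xi,\xi')$. Given $\xi$, the vector $\xi'$ is uniform on the unit sphere of $\xi^\perp$. So, for a smooth $1$-Lipschitz function $f$ on $\RR^H$,
$$
\|f(g(u))-f(g(v))\|_p\le|u-v|\,\|\langle\nabla f(\xi),\xi'\rangle\|_p\le C_pH^{-1/2}|u-v| .
$$
Mollification removes the smoothness assumption, and composition with $T$ gives (b).

For (c) put $\eps:=3n^{-1/H}$. If $\eps\ge1$, take $F=\{0\}$. Otherwise take the image under $T$ of a maximal $\eps$-separated subset of the Euclidean unit ball containing $0$. It has at most $(3/\eps)^H=n$ points.

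\medskip\noindent
\emph{The case $\kappa=1$.} Here $J=\{0,1\}$. There are $h>0$ and $3$-regular graphs with arbitrarily many vertices, say $N$, in which every set $V$ of at most $N/2$ vertices has at least $h\card(V)$ outside neighbours \cite{HLW}. Let $d$ be the graph distance, and let $f$ be $1$-Lipschitz with median $m$. Applying the expansion property to the level sets of $f$ gives
\begin{equation}\label{exp}
\card\{|f-m|>j\}\le N(1+h)^{-j}\quad\text{for }j=0,1,2,\dots
\end{equation}
In particular the diameter $d_*$ of the graph is $O(\ln N)$. A ball of radius $\log_2(N/6)$ has at most $N/2$ vertices. Hence at least half of all pairs of vertices are at distance greater than $\log_2(N/6)$. Let $(\xi,\xi')$ be uniform on these pairs. Its marginals have density at most $2$ with respect to the uniform law, so \eqref{exp} bounds $\|f(\xi)-f(\xi')\|_p$ by a constant depending only on $p$ and $h$.

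As $\cX$ has no finite cotype, the Maurey-Pisier theorem \cite{MS} gives a linear map $T\colon\ell^\infty_N\to\cX$ with $\|x\|_\infty/2\le\|Tx\|\le\|x\|_\infty$. Put
$$
G(0):=T\big(d(\xi,\cdot)/d_*\big),\qquad G(1):=T\big(d(\xi',\cdot)/d_*\big),\qquad H:=\ln(N+1).
$$
The map $z\mapsto d(z,\cdot)$ is an isometry into $\ell^\infty_N$, and both $d_*$ and $d(\xi,\xi')$ are of order $H$. This gives (a) and (b). In (c), take $F=\{0\}$ if $n\le N$. Otherwise take $0$ together with the $N$ possible values of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
\emph{Step 1: random bumps.} The space $\Theta$ is infinite, so it contains pairwise disjoint balls $B(\theta_k,2\ell_k)$, $k\in\NN$, with $0<\ell_k\le\Delta$. Let $B_k:=B(\theta_k,\ell_k)$, let $U_k$ have the law $\mu(\,\cdot\mid B_k)$, and put
$$
\phi_{k,\rho}(\theta):=\phi\big(\dT(\theta,U_k)/\rho\big),\qquad c_k:=2^{t+1}c/\mu(B_k),\qquad b_k:=2^{-k}/c_k .
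$$
We have $|\phi_{k,\rho}(\theta)-\phi_{k,\rho}(\vartheta)|\le(\dT(\theta,\vartheta)/\rho)^{q/p}$. In the ultrametric case this holds because the left side vanishes for $\dT(\theta,\vartheta)\le\rho$. In the other case it follows from $\min\{1,x\}\le x^{q/p}$. Together with \eqref{reg} this yields
\begin{equation}\label{bump}
\PP\big(\phi_{k,\rho}(\theta)\ne0\big)\le\tfrac12c_k\rho^t,\qquad
\|\phi_{k,\rho}(\theta)-\phi_{k,\rho}(\vartheta)\|_p\le c_k\rho^{-\gamma}\dT(\theta,\vartheta)^{q/p}.
\end{equation}

Fix a countable dense set $\oT$, and let $R:=6c^{2/t}$. If $R\delta\le\Delta$, then \eqref{reg} gives $\mu(B(U_k,R\delta/2))>\mu(B(U_k,2\delta))$. Consequently there are points $\theta',\vartheta'\in\oT$, depending on $U_k$, with
\begin{equation}\label{witness}
\dT(\theta',U_k)<\delta,\qquad2\delta<\dT(\vartheta',U_k)<R\delta .
\end{equation}

\medskip\noindent
\emph{Step 2: the process.} Let $\eta_k\in]0,\ell_k/2]$, and let $H_k\ge R^{\gamma/\kappa}$ be a number from Lemma~\ref{gadget}. Both are specified in Step~3. Take the corresponding map $G_k$ independent of $U_k$, and define
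$$
\delta_k:=\eta_kH_k^{-\kappa/\gamma},\qquad r_k:=b_k\eta_k^\gamma,\qquad
X^k_\theta:=r_k\,\phi_{k,\eta_k}(\theta)\,G_k\big(\phi_{k,\delta_k}(\theta)\big).
$$
The process $X^k$ vanishes outside $B(\theta_k,2\ell_k)$. Let $X:=\sum_kX^k$.

Let $f\in\Lip$. We pass from $X^k_\theta$ to $X^k_\vartheta$ by changing first the scalar factor and then the argument of $G_k$. For the second change, condition on $U_k$ and apply Lemma~\ref{gadget}(b) to the $r_k$-Lipschitz function $x\mapsto f(r_k\phi_{k,\eta_k}(\vartheta)x)$. With \eqref{bump} we obtain
\begin{align*}
\|f(X^k_\theta)-f(X^k_\vartheta)\|_p
&\le c_kr_k\big(\eta_k^{-\gamma}+K_0H_k^{-\kappa}\delta_k^{-\gamma}\big)\dT(\theta,\vartheta)^{q/p}\\
&=2^{-k}(1+K_0)\dT(\theta,\vartheta)^{q/p}.
\end{align*}
The supports are disjoint, so $f(X_\theta)-f(0)=\sum_k\big(f(X^k_\theta)-f(0)\big)$. Hence $X$ satisfies \eqref{weak}.

Since $R\delta_k\le\eta_k$, the points in \eqref{witness} with $\delta=\delta_k$ satisfy $X_{\theta'}=r_kG_k(1)$ and $X_{\vartheta'}=r_kG_k(0)$. Thus
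\begin{equation}\label{osc}
w(2R\delta_k)\ge r_k/K_0\quad\text{for all }k .
\end{equation}
Every modification agrees with $X$ on $\oT$ almost surely, and so satisfies \eqref{osc} almost surely.

\medskip\noindent
\emph{Step 3: the parameters.} For (i), take $\eta_k=\ell_k/2$, and take $H_k$ so large that $k\psi(2R\delta_k)\le r_k$. The claim follows from \eqref{osc}.

For (ii) and (iii), tie $\eta_k$ to $H_k$ by $\eta_k^{\gamma+t/s}=H_k^{-1/a}$. Then $\eta_k^\gamma=\delta_k^{\beta_\kappa}$. Take $H_k$ so large that $\eta_k\le\ell_k/2$ and $\delta_k^{1/k}\le b_k$. Then $\delta_k\to0$ and $r_k\ge\delta_k^{\beta_\kappa+1/k}$. So \eqref{osc} excludes all H\"older orders above $\beta_\kappa$.

It remains to verify \eqref{quant}. For each $\theta$ there is a deterministic $k$ with $X_\theta=X^k_\theta$. Use the set $r_kF$, with $F$ from Lemma~\ref{gadget}(c). It contains $0$, so the first bound in \eqref{bump} gives
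$$
e_{n,s}(X_\theta)\le3r_kn^{-1/H_k}(c_k\eta_k^t)^{1/s}\le3H_k^{-1/a}e^{-(\ln n)/H_k}\le3(\ln n)^{-1/a}\sup_{x>0}x^{1/a}e^{-x}.
$$
This is \eqref{quant}.
\end{proof}

\subsection{Proof of Theorem~\ref{exact}}

Write $\lambda:=\lambda_p(\cX)$.

\medskip\noindent
(i) We may assume $\lambda<\infty$. Let $\oT$ be dense. Select $(\sigma,\tau)$ as in the proof of Lemma~\ref{key}, with the threshold $r$ in place of $Kr$. Conditioning on $\{w(\delta)>r\}$, if this event has positive probability, and using \eqref{pair}, we get
$$
\omega_p(r)^p\,\PP\big(w(\delta)>r\big)\le L\delta^{\alpha p}.
$$
Given $\beta\in]0,\gamma/\lambda[$, choose $\lambda'>\lambda$ and $\alpha<\gamma$ with $\beta\lambda'<\alpha$. For small $r$ we have $\omega_p(r)\ge r^{\lambda'}$. Hence, for large $k$,
$$
\PP\big(w(2^{-k})>2^{-k\beta}\big)\le L2^{-kp(\alpha-\beta\lambda')}.
$$
The Borel-Cantelli lemma and boundedness of $\cX$ give almost sure H\"older continuity of order $\beta$. Now let $\beta\uparrow\gamma/\lambda$ along a sequence.

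\medskip\noindent
(ii) We keep the notation of Step~1 in Section~\ref{sub:sharp}. By the definition of $\lambda$ there are $r_k\to0$, finite numbers $\lambda_k\to\lambda$, and pairs $(Y_k,Y'_k)$ with
$$
\dX(Y_k,Y_k')\ge r_k\ \text{ a.s.},\qquad D_p(Y_k,Y'_k)\le r_k^{\lambda_k}.
$$
As $\cX$ is compact, the laws of the pairs converge along a subsequence. By Skorokhod's representation theorem we may assume that the pairs are defined on one probability space, that $Y_k\to Y$ almost surely, and that they are independent of $(U_k)$. Keeping the balls $B_k$ fixed, we pass to a further subsequence of $(r_k,\lambda_k,Y_k,Y_k')$ such that
$$
\|\dX(Y_k,Y)\|_p\le2^{-k}\ell_k^{q/p},\qquad r_k^{1/k}\le b_k,\qquad
\delta_k:=\big(r_k^{\lambda_k}/b_k\big)^{1/\gamma}\le\ell_k/R .
$$
The ultrametric inequality gives $B(U_k,R\delta_k)\subseteq B_k$. Define
$$
X_\theta:=\begin{cases}
Y'_k,&\theta\in B(U_k,\delta_k),\\
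Y_k,&\theta\in B_k\setminus B(U_k,\delta_k),\\
Y,&\theta\notin\bigcup_kB_k .
\end{cases}
$$
For $f\in\Lip$ we then have
$$
f(X_\theta)=f(Y)+\sum_k\Big(\mathbf 1_{B_k}(\theta)\big(f(Y_k)-f(Y)\big)+\phi_{k,\delta_k}(\theta)\big(f(Y'_k)-f(Y_k)\big)\Big).
$$
Moreover, $|\mathbf 1_{B_k}(\theta)-\mathbf 1_{B_k}(\vartheta)|\le(\dT(\theta,\vartheta)/\ell_k)^{q/p}$. By independence and \eqref{bump},
$$
D_p(X_\theta,X_\vartheta)\le\sum_k\big(2^{-k}+c_k\delta_k^{-\gamma}r_k^{\lambda_k}\big)\dT(\theta,\vartheta)^{q/p}=2\dT(\theta,\vartheta)^{q/p},
$$
which is \eqref{weak}.

By \eqref{witness}, every modification almost surely satisfies $w(2R\delta_k)\ge r_k$ for all $k$. Finally, $\delta_k^\gamma\le r_k^{\lambda_k-1/k}$, so $r_k/\delta_k^\beta\to\infty$ for every $\beta>\gamma/\lambda$.\qed

\end{document}
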